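# Mixture decompositions of Ising models using partitions of unity on their sample spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many product distributions are needed to write every Ising model on $N$ binary variables exactly as a mixture. Arbitrary distributions need $2^{N-1}$. We show that for Ising models, with no restriction on the couplings, the answer is $\binom{N}{\lfloor N/2\rfloor}$ up to a factor $O(\log^3N)$. The proof covers the cube by overlapping product functions and removes the error of the covering by an absorption argument. We also show that $o(2^N)$ product distributions suffice for interactions of any fixed order. No such saving occurs when the components have interactions: for fixed $k\ge2$, the $(k+1)$-interaction family already requires $\Theta(2^N/N^k)$ components from the $k$-interaction family, the same order as the whole probability simplex.

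## 1. Introduction

For a set $\mathcal M$ of probability distributions, let $\operatorname{Mixt}^m(\mathcal M)$ consist of the convex combinations of $m$ elements of $\mathcal M$. Let $V_k$ be the space of polynomials of degree at most $k$ on $\mathcal X=\{0,1\}^N$. The $k$-interaction family is
$$\mathcal E^k=\Big\{e^{f}\big/\textstyle\sum_x e^{f(x)}\;:\;f\in V_k\Big\}.$$
Thus $\mathcal E^1$ consists of the strictly positive product distributions, $\mathcal E^2$ of the Ising models with arbitrary couplings and fields, and $\mathcal E^N=\mathcal P$ of all strictly positive distributions. Montúfar [6] asked for the smallest mixture of one exponential family that contains another. For the interaction hierarchy the question reads as follows.

**Problem 1.** For $1\le k<l\le N$, determine the least $m=m_N(k,l)$ with $\operatorname{Mixt}^m(\mathcal E^k)\supseteq\mathcal E^l$.

The first case, $m_N(1,2)$, is the number of states that a hidden variable needs in order to make the spins of any Ising model conditionally independent. When components are allowed to have zeros, this is the maximal non-negative tensor rank of an Ising model.

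It is shown in [6] that $m_N(1,N)=2^{N-1}$, that $m_N(1,l)\ge2^l-1$ for $l<N$, that $m_4(1,2)\ge6$, and that $m_N(k,N)=O(2^{N-k})$. Comparing dimensions gives only a linear lower bound on $m_N(1,2)$. Exponential lower bounds for restricted Boltzmann machines were obtained in [7]. On the other side, the description of $2\times2\times2$ tensors of non-negative rank three in [12] implies, by conditioning, that Ising models have non-negative rank at most $3\cdot2^{N-3}$. There are better bounds for sparse interactions [4], approximate decompositions in the mean-field regime [2], and small representations with many hidden variables [8]. To our knowledge, no bound $m_N(1,2)=o(2^N)$ was known. Our main result (Theorem 10) is:

> *The number of product distributions needed to represent every Ising model on $N\ge2$ variables lies between $\binom N{\lfloor N/2\rfloor}$ and $C(\log N)^3\binom N{\lfloor N/2\rfloor}$, where $C$ is an absolute constant.*

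The lower bound is a short application of the support method of [6]. The work is in the upper bound, which concerns exact equality, at every temperature, with strictly positive components. It can be compared with Spink's theorem [13] that a quadratic function on the cube has at most $\binom N{\lfloor N/2\rfloor}$ strict local maxima. For the rest of the hierarchy we prove (Theorems 12 and 16):

> *For every fixed $l$ one has $m_N(1,l)=o(2^N)$. For fixed $k\ge2$ and all $l>k$ one has $m_N(k,l)=\Theta(2^N/N^k)$.*

The upper bounds in [6] come from covering $\mathcal X$ by *$S$-sets*, that is, sets on which every distribution is a limit of the component family. The $S$-sets of $\mathcal E^1$ have at most two points, so such coverings cannot go below $2^{N-1}$. We use instead product functions that lie below the target on an $s$-dimensional subcube and touch it at $s+1$ points. Dividing by the target leads to the following notion.

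**Definition 2.** A *profile system* assigns to each $S\subseteq[N]$ a function $\phi_S:\{0,1\}^S\to[0,1]$ that takes the value $1$ at some $|S|+1$ affinely independent points. The *mass* of $\phi_S$ is $M_S=\sum_x\phi_S(x)$.

For an Ising model the same profile serves all parallel subcubes. The problem then becomes to write the constant function $1$ as a short sum of translated and tilted profiles. Unlike $S$-sets, these summands overlap heavily, and the main difficulty is to make their sum exact.

Section 2 fixes notation and constructs the profiles of an Ising model. Section 3 builds a partition of unity from an arbitrary profile system. Section 4 applies it to Problem 1. The longer proofs of lemmas are in the Appendix.

## 2. Product Functions and Profiles

For $T\subseteq[N]$ write $\mathcal X_T=\{0,1\}^T$. The *density* of a subset of $\mathcal X_T$ is its cardinality divided by $2^{|T|}$. A *cylinder* $\omega=(S,y)$ in $\mathcal X_T$ has free coordinates $S\subseteq T$, and its other coordinates are fixed to $y\in\mathcal X_{T\setminus S}$. We write $|x|=\sum_ix_i$. The letter $\lambda$ always denotes an affine function, and $C$ an absolute constant whose value may change. Logarithms are natural unless indicated.

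A *product function* has the form $u(x)=\prod_iu_i(x_i)$ with $u_i\ge0$. We call a positive function $F$ on a product of finite sets *$m$-stable* if every function in some neighborhood of $F$ is a sum of at most $m$ product functions.

**Lemma 3.**

1. *If $F$ is $m$-stable, then $F/\sum_xF(x)$ is a mixture of at most $m$ strictly positive product distributions.*
2. *If the sample space is partitioned into Cartesian products, and $F$ is $m_i$-stable on the $i$-th one, then $F$ is $\sum_im_i$-stable.*
3. *If $F=\sum_{j=1}^mu_j$ is positive on $\mathcal X$, the $u_j$ are product functions, and the functions $u_j\lambda$ span $\mathbb R^{\mathcal X}$, then $F$ is $m$-stable.*

*Proof.* Let $L_\varepsilon$ be the Markov operator that resamples each coordinate uniformly, independently with probability $\varepsilon$. It maps non-zero product functions to strictly positive ones. For small $\varepsilon>0$ it is invertible and $L_\varepsilon^{-1}F$ is close to $F$. Decomposing $L_\varepsilon^{-1}F$ and applying $L_\varepsilon$ proves the first item. For the second, extend the summands by zero. For the third, the map $(\lambda_j)\mapsto\sum_ju_je^{\lambda_j}$ is a submersion at $0$. ∎

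Let $h$ be any real function on $\mathcal X_S$. The polyhedron $\{\lambda:\lambda\le h\}$ is non-empty and contains no line, so it has a vertex. A vertex $\lambda$ agrees with $h$ at $|S|+1$ affinely independent points. We call it a *supporting function* of $h$.

Given a profile system and a cylinder $\omega=(S,y)$, let $\phi_\omega(x)=\phi_S(x_S)$ on $\omega$ and $\phi_\omega=0$ elsewhere. Now let $f\in V_2$. Let $f_S$ be the sum of its monomials that involve only variables in $S$, and let $\lambda_S$ be a supporting function of $f_S$. Then $\phi_S=e^{\lambda_S-f_S}$ is a profile system. Since $f(\cdot,y)-f_S$ is affine for every $y$,
$$e^f\phi_\omega\ \text{ is a product function for every cylinder }\omega\subseteq\mathcal X.\tag{1}$$

**Example 4.** Let $f=-\beta|x|^2$ with $\beta\ge0$, and $S=[s]$. One can take $\lambda_S=-\beta\sum_i(2i-1)x_i$. Then $\phi_S(x)=e^{-2\beta\operatorname{inv}(x)}$, where $\operatorname{inv}(x)$ counts the pairs $i<j$ with $x_i=0$, $x_j=1$. As $\beta\to\infty$ the profile tends to the indicator of a maximal chain, of mass $s+1$. At $\beta=0$ it is constant, of mass $2^s$. All intermediate masses occur.

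## 3. Partitions of Unity

Fix an arbitrary profile system. A *piece* on $\mathcal X_T$ is a function $\phi_\omega u$, with $\omega$ a cylinder and $u$ a product function. Point masses are pieces, because $\phi_\emptyset=1$. A *decomposition* of $g$ is an expression $g=\sum_{j=1}^m\psi_j$ as a sum of pieces, and its *cost* is $m/2^{|T|}$. Its *tangent space* is the span of the functions $\psi_j\lambda$. The decomposition *controls* a set $D$ if its tangent space restricts onto $\mathbb R^D$.

We use two elementary rules.

- **(R1)** Let $g$ have a decomposition on $\mathcal X_T$ of cost $\kappa$ that controls $D$, and let $a\ge0$ be any function on $\mathcal X_{T'}$, where $T'\cap T=\emptyset$. Then $g(x)a(y)$ has a decomposition that controls $D\times\operatorname{supp}(a)$, of cost $\kappa$ times the density of $\operatorname{supp}(a)$. To see this, use a scaled copy of the decomposition for each $y\in\operatorname{supp}(a)$.
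- **(R2)** If a piece on $\mathcal X_T$ is set to zero at $j$ points, the result is a sum of at most $1+j|T|$ pieces. Indeed, a cylinder minus a point is a disjoint union of at most $|T|$ cylinders, and indicators of cylinders are product functions.

**Theorem 5.** *For every $N\ge2$ and every profile system, the constant function $1$ has a decomposition of cost at most $C(\log N)^3/\sqrt N$ that controls $\mathcal X$.*

The proof rests on two lemmas about a block $T\subseteq[N]$ of coordinates. In both, $t=|T|$ exceeds an absolute constant and
$$s=\big\lfloor\sqrt{t/\log t}\big\rfloor .$$
The first says that profiles of large mass give accurate approximations from below.

**Lemma 6.** *Let $M\ge s$, and suppose that $M_S\ge M$ for at least half of the $s$-subsets of $T$. Then there is a function $g:\mathcal X_T\to[0,1]$ with a decomposition of cost at most $C(\log t)/s$ such that*
$$1-g\le\tfrac12(s/M)^{1/4}$$
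*on a set of density at least $3/4$.*

*Proof.* See the Appendix. ∎

The second says that profiles of small mass can absorb errors exactly.

**Lemma 7.** *Suppose that $M_S\le M$ for at least half of the $s$-subsets of $T$, and put $\Lambda=Mt^2$. Then there are a set $A\subseteq\mathcal X_T$ of density at least $1/48$ and a function $c:A\to[0,\frac12]$ with the following property. Every $h\in\mathbb R^A$ with $\|h-c\|_\infty\le\Lambda^{-12}$ extends to a function $\mathcal X_T\to[0,\frac12]$ that has a decomposition of cost at most $3/s$ controlling $A$.*

*Proof.* See the Appendix. ∎

**Remark 8.** The tolerance in Lemma 7 can be exponentially small in $s$. This happens only when $M$ is exponentially large, and then Lemma 6 is exponentially accurate. Using the same $M$ in both lemmas makes the result uniform in the temperature. The general plan of reserving a flexible structure to complete an approximate solution is that of the absorption method [10].

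**Proposition 9.** *Let $U\subseteq[N]$ have sufficiently large cardinality $\nu$. There is a function $g:\mathcal X_U\to[0,1]$ such that $D=\{g=1\}$ has density at least $1/100$, and $g$ has a decomposition of cost at most $C(\log\nu)^3/\sqrt\nu$ that controls $D$.*

*Proof.* Put $r=\lceil72\log_2\nu\rceil$ and choose disjoint blocks $T_0,\dots,T_r\subseteq U$ of size $t=\lfloor\nu/(r+1)\rfloor$. Then $s\ge\sqrt\nu/(C\log\nu)$. In each block take a median of the masses of the $s$-subsets. Relabel the blocks so that $T_0$ has the smallest median, and call it $M$. We have $M\ge s+1$. With this $M$, Lemma 7 applies to $T_0$ and gives $A$ and $c$. Lemma 6 applies to $T_1,\dots,T_r$ and gives $g_1,\dots,g_r$.

For $y\in\mathcal X_{U\setminus T_0}$ let $R(y)=\prod_{i=1}^r(1-g_i(y_{T_i}))$. By (R1) and the identity
$$1-R=\sum_{i=1}^rg_i\prod_{j<i}(1-g_j),$$
the function $1-R$ has a decomposition of cost at most $Cr(\log t)/s$. By Markov's inequality, for at least half of all $y$ the bound of Lemma 6 holds in at least $r/2$ blocks. For these $y$,
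$$R(y)\le2^{-r/2}(s/M)^{r/8}\le\nu^{-36}(s/M)^{12}\le\Lambda^{-12}.$$
So $Y=\{y:R(y)\le\Lambda^{-12}\}$ has density at least $1/2$.

For $y\in Y$, let $h_y$ be the extension given by Lemma 7 of the function $c+(1-c)R(y)$ on $A$. For $y\notin Y$ put $h_y=0$. Define
$$g(x,y)=\mathbf 1_A(x)\,(1-c(x))\,(1-R(y))+h_y(x).$$
On $A\times Y$ we have $g=1$. If $x\notin A$, then $g\le1/2$. If $y\notin Y$, then $g\le1-R(y)<1$. Hence $D=A\times Y$, which has density at least $1/96$. The pieces of the functions $h_y$, each placed in its own fiber, control $D$. By (R1) the total cost is at most $Cr(\log t)/s+3/s\le C(\log\nu)^3/\sqrt\nu$. ∎

*Proof of Theorem 5.* For bounded $N$, use point masses. For large $N$, put $I=\lceil100\log N\rceil$ and choose disjoint blocks $U_1,\dots,U_I$ with $|U_i|=\lfloor N/(2i^2)\rfloor$. Let $g_i$ be the function of Proposition 9 on $U_i$, and let $R_i=\prod_{j\le i}(1-g_j)$, with $R_0=1$. The support of $R_i$ has density at most $0.99^i$, and
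$$1=\sum_{i=1}^Ig_iR_{i-1}+R_I .$$
Decompose $g_iR_{i-1}$ by (R1), and $R_I$ into point masses. The total cost is at most
$$\sum_{i=1}^I0.99^{\,i-1}\,\frac{C\,i\,(\log N)^3}{\sqrt N}+\frac1N\le\frac{C(\log N)^3}{\sqrt N}.$$
The pieces of $g_iR_{i-1}$ vanish outside $\operatorname{supp}(R_{i-1})$ and control $\operatorname{supp}(R_{i-1})\setminus\operatorname{supp}(R_i)$. The point masses span the functions supported in $\operatorname{supp}(R_I)$. By downward induction on $i$, the tangent space contains every function supported in $\operatorname{supp}(R_i)$. The case $i=0$ completes the proof. ∎

## 4. Mixture Representations of Interaction Models

### 4.1. Independent Components

**Theorem 10.** *For all $N\ge2$,*
$$\binom N{\lfloor N/2\rfloor}\le m_N(1,2)\le C(\log N)^3\binom N{\lfloor N/2\rfloor}.$$
*The same bounds hold for the maximal non-negative tensor rank on $\mathcal E^2$ and on its closure.*

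*Proof.* Let $f\in V_2$. Apply Theorem 5 to its profile system and multiply the resulting decomposition by $e^f$. By (1), every piece becomes a product function. Multiplication by $e^f$ is an invertible linear map, so Lemma 3(3) shows that $e^f$ is $m$-stable with $m\le C2^N(\log N)^3/\sqrt N$. Lemma 3(1) and Stirling's formula give the upper bound. It passes to the closure because $\operatorname{Mixt}^m(\overline{\mathcal E^1})$ is compact.

For the lower bound, let $\beta\to\infty$ in the Ising model with $f=-\beta(|x|-\lfloor N/2\rfloor)^2$. By compactness, if $\operatorname{Mixt}^m(\overline{\mathcal E^1})\supseteq\mathcal E^2$, then it contains the uniform distribution on the middle layer. The support of a product distribution is a cylinder, and the only cylinders inside a layer are single points. So $m$ is at least the size of the layer. ∎

**Corollary 11.** *Let $q,N\ge2$. The least $m$ such that every pairwise interaction model on $\{1,\dots,q\}^N$ is a mixture of $m$ strictly positive product distributions satisfies*
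$$\frac{q^{N-1}}{4\sqrt N}\le m\le\frac{Cq^N(\log N)^3}{\sqrt N}.$$

*Proof.* Split the alphabet into pairs and at most one singleton. This partitions the sample space into binary cubes, on each of which the model is an Ising model. By Chebyshev's inequality, the cubes of dimension less than $\max\{2,N/2\}$ contain a fraction $O(1/N)$ of all points. Use point masses there, use the stability established above on the other cubes, and apply Lemma 3.

Chebyshev's inequality also shows that some level set of $\sum_ix_i$ has at least $q^{N-1}/(4\sqrt N)$ points. No two of them differ in exactly one coordinate, so the lower bound follows as before. ∎

For interactions of higher order, (1) fails. It still holds approximately on most subcubes of bounded dimension, and the control statement in Theorem 5 makes this sufficient.

**Theorem 12.** *For every fixed $l\ge2$, $m_N(1,l)=o(2^N)$ as $N\to\infty$.*

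Call a function $v$ *$\varepsilon$-steady* on a set if $|v(x')-v(x)|\le\varepsilon|v(x)|$ for all points $x,x'$ of the set. The next lemma is a qualitative relative of the sensitivity estimates in [5].

**Lemma 13.** *Fix $l$, $\nu$ and $\varepsilon>0$. As $N\to\infty$, the probability that $v\in V_l$ is $\varepsilon$-steady on a uniformly random $\nu$-dimensional cylinder tends to $1$, uniformly in $v$.*

**Lemma 14.** *For each $\nu\ge2$ there is $\varepsilon\in(0,\frac12]$ with the following property. Let $f$ be a function and $(\phi_S)$ a profile system on $\{0,1\}^\nu$. Suppose that for each cylinder $\omega$ there is an affine $\lambda_\omega$ with $|e^{\lambda_\omega-f}-\phi_\omega|\le\varepsilon$ on $\omega$. Then $e^f$ is $m$-stable with $m\le C2^\nu(\log\nu)^3/\sqrt\nu$.*

Both lemmas are proved in the Appendix.

*Proof of Theorem 12.* Fix $\nu$, take $\varepsilon$ from Lemma 14, and let $f\in V_l$. For $S\subseteq[N]$, an affine basis $Z\subseteq\mathcal X_S$, and $y\in\mathcal X_{[N]\setminus S}$, let $\lambda_{Z,y}$ be the affine interpolant of $f(\cdot,y)$ on $Z$. For each $z\in\mathcal X_S$,
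$$v_{S,Z,z}(y)=f(z,y)-\lambda_{Z,y}(z)$$
is a polynomial in $y$ of degree at most $l$.

Choose a uniformly random $\nu$-dimensional cylinder $\gamma$ and list its free coordinates in random order. Let $S$ consist of the coordinates in a prescribed set of positions of this list. Conditionally on these coordinates, the projection of $\gamma$ to $\mathcal X_{[N]\setminus S}$ is a uniformly random cylinder of dimension $\nu-|S|$. The number of choices of positions, $Z$ and $z$ depends only on $\nu$. By Lemma 13, with probability $1-o(1)$ all the corresponding polynomials $v_{S,Z,z}$ are $\varepsilon$-steady on the projections of $\gamma$. Call such a $\gamma$ good.

Let $\gamma$ be good. For each set $S$ of its free coordinates, fix a point $y_0$ of the projection and choose $Z$ so that $\lambda_{Z,y_0}$ is a supporting function of $f(\cdot,y_0)$. Then $\phi_S(z)=\exp(-v_{S,Z,z}(y_0))$ defines a profile system. If $a\ge0$ and $|a'-a|\le\varepsilon a$, then
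$$|e^{-a'}-e^{-a}|\le\varepsilon ae^{-a/2}\le\varepsilon .$$
Hence Lemma 14 applies to $f$ on $\gamma$, with $\lambda_{(S,y)}=\lambda_{Z,y}$.

By averaging, there is a partition of $\mathcal X$ into parallel $\nu$-dimensional cylinders of which a fraction $1-o(1)$ are good. Use point masses on the others. Lemma 3 gives
$$\limsup_{N\to\infty}2^{-N}m_N(1,l)\le C(\log\nu)^3/\sqrt\nu .$$
Now let $\nu\to\infty$. ∎

**Remark 15.** A union of $\lfloor l/2\rfloor$ layers, spaced two apart, is the zero set of a non-negative polynomial of degree at most $l$. The argument of Theorem 10 therefore gives $m_N(1,l)\ge l\,2^N/(C\sqrt N)$ for $2\le l\le\sqrt N$. In particular, Theorem 12 fails when $l$ is of order $\sqrt N$.

Two questions remain open. We do not know whether the logarithms in Theorem 10 can be removed, or even whether $m_N(1,2)=\binom N{\lfloor N/2\rfloor}$. For fixed $l\ge3$ our proof uses compactness and gives no rate.

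### 4.2. Interacting Components

When the components have interactions, one additional order of interaction already forces the lower bound that parameter counting gives for the whole simplex.

**Theorem 16.** *For $2\le k<l\le N$,*
$$\frac{2^N}{\sum_{i=0}^k\binom Ni}\le m_N(k,l)\le\Big(\frac{2k}N\Big)^k2^N.$$
*The two bounds differ by a factor of at most $(2e)^k$.*

*Proof.* The lower bound uses a low-temperature limit, as in the tropical approach to secant varieties [1]. For each $\mathcal Y\subseteq\mathcal X$, the set $\{f\in V_{k+1}:f|_{\mathcal Y}\in V_k|_{\mathcal Y}\}$ is a subspace of $V_{k+1}$. Choose $f$ outside all those subspaces that are proper.

Suppose that $f|_{\mathcal Y}\in V_k|_{\mathcal Y}$. Then $V_{k+1}|_{\mathcal Y}=V_k|_{\mathcal Y}$. This space contains the constants and is closed under multiplication by each $x_i$, so it equals $\mathbb R^{\mathcal Y}$. Hence $|\mathcal Y|\le\dim V_k$.

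Let $m=m_N(k,l)$. For each $\beta>0$, the function $e^{\beta f}$ is a sum of at most $m$ terms $e^{h_j}$ with $h_j\in V_k$. One of these terms is the largest on a set $\mathcal Y$ of at least $2^N/m$ points, and there $|f-h_j/\beta|\le(\log m)/\beta$. The same set $\mathcal Y$ occurs along a sequence $\beta\to\infty$. Since $V_k|_{\mathcal Y}$ is closed, it contains $f|_{\mathcal Y}$. Thus $2^N/m\le\dim V_k=\sum_{i\le k}\binom Ni$.

For the upper bound we use [6, Lemma 4]: if $m$ $S$-sets of an exponential family $\mathcal E$ cover $\mathcal X$, then $\operatorname{Mixt}^m(\mathcal E)=\mathcal P$. Choose $b=2^a$ with $N/(2k)<b\le N/k$, and $k$ disjoint blocks of $b$ coordinates. Let $\mathcal Y$ consist of the $b^k$ vectors with exactly one $1$ in each block and zeros outside the blocks. It is the zero set of a non-negative quadratic polynomial $Q$, and $V_k|_{\mathcal Y}=\mathbb R^{\mathcal Y}$. Letting $\beta\to\infty$ in $e^{h-\beta Q}$ with $h\in V_k$ shows that $\mathcal Y$ is an $S$-set of $\mathcal E^k$. So are its translates modulo $2$.

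Index each block by $\mathbb F_2^a$, as for Hamming codes. The unit vectors represent each coset of the kernel of $x\mapsto\sum_ix_i\,i\in\mathbb F_2^a$ exactly once. Hence $2^N/b^k$ translates of $\mathcal Y$ partition $\mathcal X$, which proves the upper bound. The last assertion follows from $\sum_{i\le k}\binom Ni\le(eN/k)^k$. ∎

Together with Theorem 12 and $m_N(1,N)=2^{N-1}$, this gives:

**Corollary 17.** *For fixed $1\le k<l$, the ratio $m_N(k,l)/m_N(k,N)$ tends to zero if $k=1$, and stays bounded away from zero if $k\ge2$.*

## Appendix

Until the end of the proof of Lemma 7, we keep the notation $T,t,s$ of Section 3 and put $n=2^t$. All $o(1)$ terms refer to $t\to\infty$ and are uniform in the profile system.

Let $\mathcal S$ be a family containing at least half of the $s$-subsets of $T$. Let $\Omega$ be the set of the $|\mathcal S|2^{t-s}$ cylinders whose free set lies in $\mathcal S$. For every $s$-subset $S$, the function $w_S(x)=2^s\phi_S(x_S)/M_S$ has mean $1$ on $\mathcal X_T$. Put
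$$W=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}w_S=\sum_{\omega=(S,y)\in\Omega}\frac{2^s}{|\mathcal S|M_S}\,\phi_\omega.\tag{2}$$

**Lemma 18.**

1. *For independent uniform $S,S'\in\mathcal S$ we have $\mathbb E\,2^{|S\cap S'|}=1+o(1)$.*
2. *There is a set of points of density $1-o(1)$, called regular, with the following property. On every $\omega\in\Omega$ that contains a regular point, $0<W\le2$, and $1/W$ is a non-negative combination of indicators of cylinders whose coefficients sum to at most $2$.*

We call a cylinder in $\Omega$ *regular* if it contains a regular point.

*Proof.* Let $S$ be a uniformly random $s'$-subset of a $t'$-set, where $s'/t'\le s/t$. For any fixed set $I$,
$$\mathbb E\,2^{|S\cap I|}=\sum_{B\subseteq I}\Pr(B\subseteq S)\le(1+s/t)^{|I|}.\tag{3}$$
Conditioning two uniform $s$-subsets to lie in $\mathcal S$ increases the expectation of $2^{|S\cap S'|}-1\ge0$ by a factor of at most $4$. The conditional expectation is therefore at most $4(e^{s^2/t}-1)=o(1)$. This proves the first item.

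Let $v_1,\dots,v_a\ge0$ have mean $1$, with $v_i$ depending only on the coordinates $S_i$. For uniform $x$,
$$\mathbb E_x\prod_{i=1}^av_i(x)\le\prod_{i=1}^a2^{|S_i\cap(S_1\cup\dots\cup S_{i-1})|}.\tag{4}$$
To see this, average $v_a$ over the coordinates that no earlier factor uses. The result is a non-negative function of mean $1$ of the $j$ shared coordinates, so it is at most $2^j$. Now use induction on $a$.

By (4) and the first item, $\mathbb E_xW^2\le1+o(1)$. Since $\mathbb E_xW=1$, we have $|W-1|\le1/4$ on a set of density $1-o(1)$.

For $B\subseteq T$ define
$$D_BW(x)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\,W(x\oplus\mathbf 1_{B'}),$$
where $\oplus$ is addition modulo $2$. Let $b=|B|\in[1,s]$. Only sets $S\supseteq B$ contribute to $D_BW$. Let $v_S$ be the average of $w_S$ over the coordinates in $B$, and let $\bar v$ be the average of $v_S$ over all $s$-subsets $S\supseteq B$ of $T$. Then
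$$|D_BW|\le2\,(2s/t)^b\,\bar v .$$
Put $a=\lceil\log t\rceil$. Applying (4) and (3) to the sets $S\setminus B$ gives $\mathbb E_x\bar v^{\,a}\le e^{a^2s^2/(2t)}\le e^a$. Hence
$$\Pr\nolimits_x(\bar v>e^{3b})\le e^{a-3ab}\le t^{-2b}.$$
The sum of these probabilities over all $B$ is at most $(1+t^{-2})^t-1=o(1)$. Consequently the points $x$ satisfying
$$|W(x)-1|\le\tfrac14,\qquad|D_BW(x)|\le(100s/t)^{|B|}\quad\text{whenever }1\le|B|\le s$$
have density $1-o(1)$. These are the regular points.

Let $\omega=(S,y)$ contain a regular point $x$. Write its points as $x\oplus z$ with $z\in\mathcal X_S$, and put $z^B=\prod_{i\in B}z_i$. By Möbius inversion, $W(x\oplus z)=\sum_{B\subseteq S}D_BW(x)z^B$. The norm
$$\Big\|\sum_Bc_Bz^B\Big\|=\sum_B2^{|B|}|c_B|$$
is submultiplicative and dominates the maximum norm. On $\omega$ we have $W=W(x)(1-h)$, where $h$ has no constant term and
$$\|h\|\le\tfrac43\big((1+200s/t)^s-1\big)=o(1).$$
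So $0<W\le2$ on $\omega$. Summing the geometric series in $h$ gives
$$\frac{W(x)}W=1+\sum_{B\ne\emptyset}c_Bz^B,\qquad\sum_{B\ne\emptyset}2^{|B|}|c_B|\le\tfrac12 .$$
Rewrite each term with $c_B<0$ as $c_B+|c_B|(1-z^B)$. Here $1-z^B$ is a sum of $|B|$ cylinder indicators. The constant term stays positive, and the coefficients sum to at most $3/2$. Division by $W(x)\ge3/4$ finishes the proof. ∎

**Proof of Lemma 6.** Let $\mathcal S$ consist of the $s$-subsets with $M_S\ge M$. We first build a function with many pieces that equals $1$ exactly at most points. Put
$$G=\sum_{\omega=(S,y)\text{ regular}}\frac{2^s}{|\mathcal S|M_S}\,\frac{\phi_\omega}W,$$
each term being zero outside $\omega$. By (2), $G\le1$ everywhere and $G=1$ at regular points. By Lemma 18,
$$G=\sum_ia_i\psi_i\quad\text{with pieces }\psi_i\le1,\quad a_i\ge0,\quad\sum_ia_i\le2n/M .$$

We thin this sum by random sampling, as in Maurey's empirical method [9]. Put
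$$L=M/s\ge1,\qquad K=3000\,L\log t,\qquad\rho=\tfrac18L^{-1/4}.$$
For large $t$,
$$K\rho^2\ge40\sqrt L\log t\ge8\log(2t^3K).\tag{5}$$
Let $\xi_i$ be independent Poisson variables with means $Ka_i$, and take $\xi_i$ copies of the piece $\psi_i/K$. The expected number of pieces is at most $6000\,n(\log t)/s$.

Suppose that $0\le b_i\le b$ and $\sum_ia_ib_i\le1$, and let $X=K^{-1}\sum_i\xi_ib_i$. For $|\theta|\le1$, the Poisson moment generating function gives $\mathbb E\,e^{\theta K(X-\mathbb EX)/b}\le e^{K\theta^2/b}$. Taking $\theta=\pm\rho/2$ yields
$$\Pr(|X-\mathbb EX|>\rho)\le2e^{-K\rho^2/(4b)}.\tag{6}$$

Call $\psi_i$ *light at $x$* if $\psi_i(x)\le1/t$, and *heavy at $x$* otherwise. Let $X^-(x)$ and $X^+(x)$ be the contributions at $x$ of the sampled light and heavy pieces. Their expectations add up to $G(x)$.

By (5), (6) with $b=1/t$, and a union bound, with probability $1-o(1)$ every $X^-(x)$ is within $\rho$ of its mean. Call $x$ *exceptional* if $X^+(x)$ is not within $\rho$ of its mean. By (6) with $b=1$, this has probability at most $\pi=2e^{-K\rho^2/4}=o(1)$.

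At each exceptional point, set all the sampled pieces that are heavy there to zero. At most $tKX^+(x)$ sampled pieces are heavy at $x$, and $\mathbb E\,X^+(x)^2\le1+1/K\le2$. By (R2), the Cauchy–Schwarz inequality and (5), the expected number of additional pieces is at most
$$n\,t^2K\sqrt{2\pi}\le n/t .$$

By Markov's inequality there is an outcome in which all light parts are within $\rho$ of their means, the exceptional points have density at most $1/8$, and the total number of pieces is at most $Cn(\log t)/s$. The modified sum is at most $1+2\rho$ everywhere, and at least $1-2\rho$ at regular non-exceptional points. Divide it by $1+2\rho$ to obtain $g$. Then $0\le g\le1$, and $1-g\le4\rho=\frac12(s/M)^{1/4}$ on a set of density at least $7/8-o(1)$. ∎

For Lemma 7 we need to find a cube in a coordinate projection of a convex body. The argument is the cell counting of Rudelson and Vershynin [11], in a simple case.

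**Lemma 19.** *Let $\Lambda>4$, and let $\mathcal K\subseteq[-\Lambda,\Lambda]^\tau$ be an origin-symmetric compact convex set of volume at least $(2/\Lambda)^\tau$. Then for some set $A$ of at least $\tau/2$ coordinates, the projection of $\mathcal K$ to $\mathbb R^A$ contains $[-\Lambda^{-4},\Lambda^{-4}]^A$.*

*Proof.* For a compact convex $\mathcal C\subseteq\mathbb R^\tau$, let $\Sigma(\mathcal C)$ count the pairs $(A,Q)$ in which $Q$ is a unit lattice cube contained in the projection of $\mathcal C$ to $\mathbb R^A$. The empty set $A$ counts once if $\mathcal C\ne\emptyset$.

We claim that $|\mathcal C\cap\mathbb Z^\tau|\le\Sigma(\mathcal C)$. This is trivial for $\tau=0$. For the induction step, slice $\mathcal C$ at the integer values of the last coordinate. Suppose that $(A,Q)$ is counted in $j\ge1$ slices. By convexity, $\Sigma(\mathcal C)$ counts $(A,Q)$ and at least $j-1$ pairs $(A\cup\{\tau\},Q\times[i,i+1])$. So $\Sigma(\mathcal C)$ is at least the sum of the counts of the slices, which proves the claim.

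The body $\frac12\Lambda^4\mathcal K$ has volume at least $\Lambda^{3\tau}$, so one of its translates $\mathcal C$ contains at least that many lattice points. This translate lies in a box of side $\Lambda^5$. Hence the pairs with $|A|<\tau/2$ number at most $2^\tau\Lambda^{5\tau/2}<\Lambda^{3\tau}$. Some projection of $\mathcal K$ with $|A|\ge\tau/2$ therefore contains a cube of side $2\Lambda^{-4}$. By symmetry and convexity it contains the centered one. ∎

**Proof of Lemma 7.** Let $\mathcal S$ consist of the $s$-subsets with $M_S\le M$, and put $d=\lceil s/2\rceil$. Note that $M\ge s+1$.

*Step 1: one profile.* Let $J_S$ be the matrix with rows $\phi_S(x)(1,x)$, $x\in\mathcal X_S$. It contains an invertible $0/1$ matrix of order $s+1$. The singular values $\sigma_1\ge\dots\ge\sigma_{s+1}$ of that matrix satisfy
$$\sigma_1\le s+1,\qquad1\le\sigma_1^{\,d-1}\sigma_d^{\,s+2-d}.$$
Since $d-1\le s+2-d$, we get $\sigma_d\ge1/(s+1)$. Adding rows does not decrease singular values. So there is an orthogonal projection $P_S$ of rank $d$ on $\mathbb R^{\mathcal X_S}$ with
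$$J_SJ_S^\top\succeq(s+1)^{-2}P_S.\tag{7}$$

For $\omega=(S,y)$, let $P_\omega$ be the copy of $P_S$ acting on the functions supported in $\omega$. Then $\sum_yP_{(S,y)}=P_S\otimes\mathrm{Id}$. Let $i=|S\cap S'|$, and let $Q,Q'$ be the partial traces of $P_S,P_{S'}$ onto the coordinates $S\cap S'$. These are positive semidefinite with trace $d$, so
$$\operatorname{tr}\big((P_S\otimes\mathrm{Id})(P_{S'}\otimes\mathrm{Id})\big)=2^{t-2s+i}\operatorname{tr}(QQ')\le2^{t-2s+i}d^2 .$$
Divide by $2^{2(t-s)}$ and use Lemma 18(1). For independent uniform $\omega,\omega'\in\Omega$ this gives
$$\mathbb E\operatorname{tr}(P_\omega P_{\omega'})\le(1+o(1))\,d^2/n.\tag{8}$$

*Step 2: choosing the cylinders.* Draw $m=\lceil n/d\rceil\le3n/s$ cylinders independently and uniformly from $\Omega$. Keep the regular ones, and denote them by $\omega_j=(S_j,y_j)$. Each draw is regular with probability $1-o(1)$, because a uniform point of a uniform cylinder is uniform. Put
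$$H=\sum_jP_{\omega_j},\qquad c_0=\sum_j\phi_{\omega_j}.$$
With probability $1-o(1)$ we have $\operatorname{tr}H\ge3n/4$. All the traces $\operatorname{tr}(P_\omega P_{\omega'})$ are non-negative, so (8) gives
$$\mathbb E\operatorname{tr}H^2\le md+(1+o(1))m^2d^2/n\le3n .$$
Thus $\operatorname{tr}H^2\le6n$ with probability at least $1/2$.

If $x$ lies in a regular cylinder, then (2) gives $\mathbb E\,c_0(x)\le(m/n)MW(x)\le2M$. Otherwise $c_0(x)=0$. Since $c_0(x)$ is a sum of independent variables with values in $[0,1]$, we have $\mathbb E\,e^{c_0(x)}\le e^{4M}$. By a union bound, with probability $1-o(1)$,
$$c_0\le4M+t\le Mt\quad\text{everywhere.}$$
Fix an outcome with all three properties. Let $\tau$ be the number of eigenvalues of $H$ that are at least $1/4$. Then $3n/4\le n/4+\sqrt{6n\tau}$, so $\tau\ge n/24$.

*Step 3: the linearization.* Let $\theta\in\mathbb R^{n'}$ list the coefficients of affine functions $\lambda_j(x_{S_j})$. Here $n'\le m(s+1)\le3n$. Consider
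$$F(\theta)=\sum_j\phi_{\omega_j}e^{\lambda_j},\qquad J=DF(0).$$
Each row of $J$ has $\ell_1$-norm at most $(s+1)Mt\le\Lambda$. By (7), $JJ^\top\succeq(s+1)^{-2}H$, so $J$ has $\tau$ singular values that are at least $1/t$.

By the Cauchy–Binet formula, the squares of the $\tau\times\tau$ minors of $J$ sum to at least $t^{-2\tau}$. There are at most $2^{4n}\le2^{96\tau}$ such minors. So one of them has absolute value at least $(2^{48}t)^{-\tau}\ge\Lambda^{-\tau}$. The projection of $J[-1,1]^{n'}$ to the rows of this minor satisfies the hypotheses of Lemma 19. We obtain a set $A\subseteq\mathcal X_T$ with $|A|\ge n/48$ such that the corresponding rows $J_A$ satisfy
$$J_A[-1,1]^{n'}\supseteq[-\eta,\eta]^A,\qquad\eta=\Lambda^{-4}.\tag{9}$$
Choose preimages of the vertices of this cube and interpolate multilinearly. This gives a continuous map $\Gamma:[-\eta,\eta]^A\to[-1,1]^{n'}$ with $J_A\Gamma(v)=v$.

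*Step 4: the exact solution.* Put $\delta=\Lambda^{-6}$. For $\|\theta\|_\infty\le\delta$ we have $|\lambda_j|\le t\delta\le1/2$. Write $F(\theta)=c_0+J\theta+E(\theta)$. Then
$$F(\theta)\le2Mt\le\frac\Lambda2,\qquad\|E(\theta)\|_\infty\le Mt\,(t\delta)^2\le\frac{\delta\eta}2,\qquad\|DF(\theta)-J\|_{\infty\to\infty}\le2t\delta\Lambda\le\frac\eta2 .$$
Let $c$ be the restriction of $c_0/\Lambda$ to $A$. If $\|h-c\|_\infty\le\Lambda^{-12}$, then $\zeta=\Lambda(h-c)$ satisfies $\|\zeta\|_\infty\le\delta\eta/2$. So the continuous map
$$v\mapsto\delta^{-1}\big(\zeta-E(\delta\Gamma(v))|_A\big)$$
sends $[-\eta,\eta]^A$ into itself. By Brouwer's theorem it has a fixed point $v$. With $\theta=\delta\Gamma(v)$, the function $F(\theta)/\Lambda$ equals $h$ on $A$, takes values in $[0,\frac12]$, and is a sum of at most $3n/s$ pieces.

Finally, (9) implies $\|J_A^\top z\|_1\ge\eta\|z\|_1$ for all $z\in\mathbb R^A$. Therefore $\|DF(\theta)_A^\top z\|_1\ge\frac\eta2\|z\|_1$. So $DF(\theta)_A$ is surjective, and the decomposition controls $A$. ∎

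**Proof of Lemma 13.** Each edge of a uniformly random cylinder is a uniformly random edge of $\mathcal X$. If $v$ is $\varepsilon'$-steady on all edges of a $\nu$-dimensional cylinder and $(1+\varepsilon')^\nu\le1+\varepsilon$, then it is $\varepsilon$-steady on the cylinder. So for each $l$ it suffices to treat $\nu=1$.

We use induction on $l$, the case $l=0$ being trivial. Fix $L$ and take a uniformly random $L$-dimensional cylinder. The derivatives $\partial_iv=v|_{x_i=1}-v|_{x_i=0}$ have degree at most $l-1$. By induction, with probability $1-o(1)$ the derivatives in all $L$ free directions are $\frac12$-steady on the cylinder. After reflecting and reordering these coordinates, we then have
$$a_i\le\partial_iv\le2a_i,\qquad a_1\ge\dots\ge a_L\ge0 .$$

Suppose that $v$ is not $\varepsilon$-steady on an edge in direction $j$. Then $a_j>0$, and the edge has an endpoint with $|v|<2a_j/\varepsilon$. We count such points by Erdős's argument for the Littlewood–Offord problem [3]. Fix the coordinates after the $j$-th. Along a chain in the first $j$ coordinates, $v$ increases by at least $a_j$ in each step, so the chain contains at most $4/\varepsilon+1$ such points. They therefore form a union of at most $4/\varepsilon+1$ antichains. By Sperner's theorem each antichain has density at most $1/\sqrt j$.

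Averaging over $j$, the fraction of edges of the cylinder on which $v$ is not $\varepsilon$-steady is at most $4(4/\varepsilon+1)/\sqrt L$. Let $N\to\infty$ and then $L\to\infty$. ∎

**Proof of Lemma 14.** Take $C$ from Theorem 5, and suppose that there is a sequence of counterexamples $f^{(i)},\phi^{(i)},\lambda^{(i)}$ with errors tending to zero. The profile systems on $\nu$ coordinates form a compact set, because there are only finitely many affine bases. We may therefore assume that $\phi^{(i)}$ converges to a profile system $\phi$.

Let $1=\sum_{j=1}^m\phi_{\omega_j}u_j$ be the decomposition given by Theorem 5. The map
$$\Psi(\lambda_1,\dots,\lambda_m)=\sum_j\phi_{\omega_j}u_je^{\lambda_j}$$
is a submersion at $0$, with $\Psi(0)=1$. Define $\Psi^{(i)}$ by replacing each $\phi_{\omega_j}$ with $\mathbf 1_{\omega_j}\exp(\lambda^{(i)}_{\omega_j}-f^{(i)})$. Then $\Psi^{(i)}\to\Psi$ together with first derivatives, uniformly on compact sets. By the inverse function theorem, the image of $\Psi^{(i)}$ contains a neighborhood of $1$ for large $i$. Every value of $e^{f^{(i)}}\Psi^{(i)}$ is a sum of $m$ product functions. So $e^{f^{(i)}}$ is $m$-stable, a contradiction. ∎

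## References

[1] J. Draisma: A tropical approach to secant dimensions. J. Pure Appl. Algebra 212 (2008), 349–363.

[2] R. Eldan and R. Gross: Decomposition of mean-field Gibbs distributions into product measures. Electron. J. Probab. 23 (2018). arXiv:1708.05859.

[3] P. Erdős: On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. 51 (1945), 898–902.

[4] J. E. Johndrow, A. Bhattacharya, and D. B. Dunson: Tensor decompositions and sparse log-linear models. Ann. Statist. 45 (2017), 1–38.

[5] D. M. Kane: The correct exponent for the Gotsman–Linial conjecture. Comput. Complexity 23 (2014), 151–175.

[6] G. F. Montúfar: Mixture decompositions of exponential families using a decomposition of their sample spaces. Kybernetika 49 (2013), 23–39. arXiv:1008.0204.

[7] G. F. Montúfar and J. Morton: When does a mixture of products contain a product of mixtures? SIAM J. Discrete Math. 29 (2015), 321–347.

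[8] G. Montúfar and J. Rauh: Hierarchical models as marginals of hierarchical models. Internat. J. Approx. Reason. 88 (2017), 531–546.

[9] G. Pisier: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. V, École Polytechnique.

[10] V. Rödl, A. Ruciński, and E. Szemerédi: A Dirac-type theorem for 3-uniform hypergraphs. Combin. Probab. Comput. 15 (2006), 229–251.

[11] M. Rudelson and R. Vershynin: Combinatorics of random processes and sections of convex bodies. Ann. of Math. 164 (2006), 603–648.

[12] A. Seigal and G. Montúfar: Mixtures and products in two graphical models. J. Algebr. Stat. 9 (2018). arXiv:1709.05276.

[13] H. Spink: Local maxima of quadratic Boolean functions. Combin. Probab. Comput. 25 (2016). arXiv:1310.1570.
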